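# Piecewise linear approximation using corridors in large fixed dimension: an n^{1−ε} hardness gap and its application to regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of approximating a multivariate function, within a given pointwise tolerance, by a piecewise linear (PWL) function with as few convex pieces as possible. In one variable, a greedy algorithm solves it exactly. We prove that for every sufficiently large fixed number $d$ of variables, almost nothing can be guaranteed. Let $\varepsilon=d^{-c}$, where $c>0$ is a small absolute constant. Given a continuous PWL function with $n$ pieces, it is NP-hard to distinguish whether $n^{\varepsilon}$ pieces suffice to approximate it or more than $n^{1-\varepsilon}$ are needed. The gap holds whether or not continuity is required, and it persists when the tolerance is relaxed by any factor below 2. It follows from a result on regression in the same dimensions. Given $n$ points with values $\pm1$, it is NP-hard to distinguish whether $n^{\varepsilon}$ pieces interpolate them all or $n^{1-\varepsilon}$ pieces cannot give the right sign to more than a fraction $1/2+\varepsilon$ of them. A simple algorithm shows that, in this last statement, $\varepsilon$ cannot be smaller than $1/(2d+1)$ unless P = NP.

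**Keywords** Piecewise linear functions · Corridor fitting · Guaranteed tolerance · Piecewise linear regression · Hardness of approximation · MINLP

**Mathematics Subject Classification** 41A15 · 68Q17 · 90C11 · 90C60

## 1 Introduction

A common way to attack a mixed-integer nonlinear program (MINLP) is to replace its nonlinear terms by PWL functions and to solve the resulting mixed-integer linear program (MILP). Every piece adds variables and constraints, so one wants the fewest pieces that respect a prescribed error.

Codsi, Ngueveu and Gendron [8] formalized this task as the *corridor fitting problem*. They solved it for univariate functions and proposed higher dimensions as a next step. An MINLP user does not need an exact optimum there. A polynomial-time algorithm that returns a small approximation whenever a small one exists would be enough. This paper shows that, unless P = NP, no such algorithm exists once the number of variables is a large enough constant.

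The following features of the setting shape the proof:

- The dimension $d$ is fixed, and the degree of the running time may depend on $d$ in any way. The difficulty cannot come from the cost of exploring the domain.
- The pieces are arbitrary disjoint convex sets. They need not be simplices, meet face to face or come from a recursive subdivision.
- The approximation may be discontinuous and may exceed the tolerance by a constant factor below 2.

The works closest to ours are the following.

Agarwal and Suri [1] proved that fitting bivariate data with a minimum number of triangles is NP-hard, and gave an algorithm with a logarithmic ratio. Bandyapadhyay, Bhowmick and Varadarajan [5] obtained a constant ratio in quasi-polynomial time.

Rebennack and Kallrath [19] and Duguet and Ngueveu [10] designed heuristics for bivariate functions. Duguet, Ngueveu and Lamothe [11] introduced coloring and clique relaxations that give lower bounds in any dimension, and proved three of these relaxations NP-hard.

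Kundu and Nandi [16] proved that covering points by disjoint convex planar patches is W[1]-hard in $\mathbb R^3$. Like the hardness results above, this concerns exact optimization.

Alekhnovich et al. [2] and Khot and Saket [15] proved strong inapproximability results for learning DNF formulas and related classes. In those results, the dimension grows with the instance. We know of no published inapproximability factor for corridor fitting in fixed dimension.

For all sufficiently large fixed $d$ and $\varepsilon=d^{-c}$, our contributions are: (I) an NP-hard gap between $n^\varepsilon$ and $n^{1-\varepsilon}$ pieces for corridor fitting, (II) the same gap for regression, even against functions that barely do better than a constant, and (III) a gap between $k$ and $k^{d^c/2}$ pieces for polynomials whose degree is part of the input. We also give (IV) two simple algorithms, which show that the dependence on $d$ has the right form and that overlapping simplices avoid the obstruction.

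Returning the input uses $n$ pieces. So in the worst case, no polynomial-time algorithm improves on the ratio of this trivial solution by more than a factor $n^{2\varepsilon}$, unless P = NP.

## 2 Definitions

We write $[r]=\{1,\dots,r\}$ and $\langle r\rangle=\{0,\dots,r-1\}$. A *box* is a product of intervals, of reals or of integers. The domain $\mathbb D\subset\mathbb R^d$ is a compact box. The notation $O(\cdot)$ hides absolute constants and $O_d(\cdot)$ hides constants that depend on $d$.

**Definition 1** (*PWL function*) A function $g:\mathbb D\to\mathbb R$ is PWL with $k$ pieces if $\mathbb D$ is the disjoint union of $k$ convex sets on each of which $g$ is affine.

**Definition 2** (*Corridor*) Let $l<h$ be continuous functions on $\mathbb D$. A function $g$ *fits* the corridor between them if $l\le g\le h$ on $\mathbb D$. It approximates $f$ *within tolerance* $\delta$ if it fits the corridor between $f-\delta$ and $f+\delta$.

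**Remark 1** Pieces are often taken to be closed polytopes with disjoint interiors. Such a subdivision gives a partition as in Definition 1. Pick $o\in\mathbb D$ on no facet hyperplane, and assign $p$ to the polytope whose interior contains $p+t(o-p)$ for all small $t>0$. The points assigned to one polytope form a convex set. Our lower bounds for corridors therefore hold for that definition too.

**Definition 3** (*Subcube*) A subcube of $\langle m\rangle^d$ of *width* $w$ is obtained by fixing the values of $w$ coordinates and leaving the others free.

**Definition 4** (*Signed set*) A signed set is a finite set $Z$ with a map $\chi:Z\to\{-1,1\}$. A set is *pure* if all the elements of $Z$ that it contains have the same sign.

**Definition 5** (*Reader*) Let $Z\subseteq\langle m\rangle^d$ be a signed set of words. A reader assigns to each $z\in Z$ a set $S_z\subseteq[d]$ and a guess $\psi_z\in\{-1,1\}$, such that

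$$z \text{ and } z' \text{ agree on } S_z\cap S_{z'}\ \Longrightarrow\ \psi_z=\psi_{z'}. \tag{1}$$

For $z$ uniform in $Z$, its *cost* is $\mathbb E|S_z|$ and its *accuracy* is $\Pr(\psi_z=\chi(z))$.

## 3 Hardness of fitting a piecewise linear function through a corridor

There are absolute constants $c>0$ and $d_0$ such that the next three statements hold for every fixed $d\ge d_0$, with $\varepsilon=d^{-c}$. All reductions are deterministic.

**Theorem 1** *Given a box $\mathbb D\subset\mathbb R^d$ and a signed set of $n$ integer points in it, it is NP-hard to distinguish between the following cases.*

- (Y) *Some function that is constant on each of at most $n^\varepsilon$ boxes partitioning $\mathbb D$ equals $\chi$ at every point of the set. So does some continuous PWL function with at most $n^\varepsilon$ pieces.*
- (N) *Every PWL function $g$ with at most $n^{1-\varepsilon}$ pieces satisfies $\chi(p)g(p)>0$ for at most $(1/2+\varepsilon)n$ of the points $p$.*

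In case (N), the mean absolute error and the mean squared error are at least $1/2-\varepsilon$. The theorem thus covers the usual regression losses as well as the pointwise error.

**Theorem 2** *Given a tolerance $\delta$ and a continuous PWL function $f$ on a box of $\mathbb R^d$, described by a list of $n$ polytopes and affine functions, it is NP-hard to distinguish between the following cases.*

- (Y) *$f$ is approximated within tolerance $\delta$ by a function that is constant on each of at most $n^\varepsilon$ boxes, and also by a continuous PWL function with at most $n^\varepsilon$ pieces.*
- (N) *Every PWL function $g$ with $|g-f|<2\delta$ everywhere has more than $n^{1-\varepsilon}$ pieces.*

**Corollary 1** *Given a polynomial on $[0,1]^d$ by the dense list of its rational coefficients, a tolerance $\delta$ and an integer $k\ge2$, it is NP-hard to distinguish whether $k$ pieces suffice for a continuous approximation within $\delta$, or more than $k^{d^c/2}$ pieces are needed for any approximation within $3\delta/2$.*

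### 3.1 Overview of the reduction

Section 4 treats a discrete problem. It produces a signed set of words that either admits a partition of the cube into narrow pure subcubes, or defeats every reader of much larger cost.

Each word consists of many columns, exactly one of which is *active*. Its sign tells which half contains the active column. A narrow subcube can fix many cells of the active column but only a few cells of each other column. A solution of a label cover instance tells it which cells to choose so that all the subcubes are disjoint. Without such a solution, no cheap choice works.

Section 5 places many translated copies of the words on a grid. A subcube of width $w$ then becomes $M^{w}$ boxes, for a large parameter $M$. A ratio between widths thus turns into a ratio between exponents. The grid is spaced so that convex sets are hardly more powerful than boxes. The translations form a Reed–Solomon code, which keeps the number of points close to the lower bound on the number of pieces.

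### 3.2 Origin of the ideas

Columns with pointers, and the product in Sect. 4.6, adapt the separation of decision trees from subcube partitions by Göös, Pitassi and Watson [13]; see also [3]. Those separations are unconditional and do not concern the difficulty of finding a partition. The two kinds of erasure in Sect. 4.2 play the role of the complementary sets of Lund and Yannakakis [17]. Repeating a local obstruction across a grid is familiar from lower bounds for binary space partitions [14]. The grid of Sect. 5.1 is inspired by the stretched grids of [6] and by the Cartesian products with few points in convex position of [9].

## 4 Subcube partition problem

### 4.1 Label cover

An instance of label cover with parameter $R$ consists of:

- a bipartite graph on $U\cup V$, regular on each side, with degrees at most $R$;
- sets $L_v\subseteq[R]$ for $v\in V$, all of the same size, such that $L_v\cap L_{v'}=\emptyset$ whenever $v\ne v'$ have a common neighbor;
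- a map $\pi_{uv}:L_v\to[R]$ for each edge $uv$.

A labeling chooses $\ell(u)\in[R]$ and $\ell(v)\in L_v$. It satisfies the edge $uv$ if $\pi_{uv}(\ell(v))=\ell(u)$. The *value* is the largest fraction of edges that a labeling can satisfy. We use the following consequence of the PCP theorem [4] and of parallel repetition [18].

**Proposition 1** *There is $\gamma\in(0,1]$ such that, for every fixed $R\ge105$, it is NP-hard to distinguish instances of value 1 from instances of value at most $R^{-\gamma}$.*

*Proof* Take the clause–variable game for 3SAT-5 repeated $r$ times, as in Feige [12]. Its graph has degree $5^r$ on $U$ and $3^r$ on $V$, with $2^r$ and $7^r$ labels respectively. It is NP-hard to distinguish value 1 from value at most $2^{-c_0r}$, for an absolute constant $c_0>0$.

Color $V$ greedily with $15^r$ colors so that vertices with a common neighbor get different colors. Append the color of $v$ to each of its labels. This uses at most $105^r$ labels, and we take $r=\lfloor\log_{105}R\rfloor$. □

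We fix $R$ and set

$$\eta=R^{-\gamma/8},\quad G=\eta^{-2},\quad K=R^6,\quad N=2R^{13},\quad s=N/R,\quad d_1=s(R+1)N,\quad w=5d_1N .$$

Note that $1\le G\le R$ and that $s$ is even. The goal of this section is the following statement.

**Proposition 2** *Fix $R\ge105$ and $d\ge d_1^2$. From a label cover instance, one can build in polynomial time an integer $m$, of polynomial size, and a signed set $Z\subseteq\langle m\rangle^d$ with the following properties.*

1. *If the value is 1, then $\langle m\rangle^d$ has a partition into pure subcubes of width at most $w$.*
2. *If the value is at most $R^{-\gamma}$, then every reader of $Z$ satisfies*

$$\text{accuracy}\le \tfrac12+O(\eta)+15\eta^2\,\frac{\text{cost}}{w}.$$

### 4.2 Construction

A *column* consists of blocks $0,1,\dots,R$, each made of $N$ cells. A cell contains a set of symbols, which may be empty.

An *item* is a triple $(u,i,\tau)$ with $u\in U$, $i\in[R]$ and a *tag* $\tau\in[N]$. It has $R$ *common marks* and $R$ *private marks*, each kind numbered from 1 to $R$. A mark is a symbol that records its item, its kind and its number, and nothing else. Common marks are written in block 0, and private mark $j$ is written in block $j$. A *placement* is an element of $[N]^{2R+1}$, which gives a tag and a position for each of the $2R$ marks in its block.

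**Definition 6** (*Idle state*) An idle state $X$ consists of a vertex $u\in U$ and a placement $\theta_i$ for each $i\in[R]$. For each $i$, it writes all the marks of the item $(u,i,\tau_i)$, with the tag $\tau_i$ and the positions given by $\theta_i$. We call this the $i$-th item of $X$.

**Definition 7** (*Candidate*) Fix an edge $uv$, a label $i\in[R]$ and a *type* $\omega\in\{0,\dots,R\}$. If $\omega\ge1$, the only *erased* mark is common mark $\omega$. If $\omega=0$, the erased marks are the private marks $j\in L_v$ with $\pi_{uv}(j)=i$. A candidate of type $\omega$ is a placement from which the positions of the erased marks have been deleted. We write $\theta^{\omega}$ for the candidate obtained from the placement $\theta$.

**Definition 8** (*Active state*) An active state $A$ consists of a vertex $v\in V$, a *signature cell* in block 0, and a candidate of type $\omega$ for every slot $(u,i,\omega,\kappa)$. Here $u$ is a neighbor of $v$, $i\in[R]$, $0\le\omega\le R$ and $\kappa\in[K]$.

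If the tag $\tau$ of a candidate differs from the tags of all other candidates with the same $(u,i)$, the state writes the non-erased marks of $(u,i,\tau)$ at the positions given by this candidate. The remaining candidates write nothing.

**Definition 9** (*Configuration*) A configuration has $s$ columns, one in an active state and the others in idle states. The signature cell receives one more symbol, which names the entire configuration. The sign is $+1$ if the active column is among the first $s/2$, and $-1$ otherwise.

Since $R$ is fixed, there are polynomially many configurations. We number the cell contents that occur from $0$ to $m-1$. The configurations then become distinct words and form a signed set $Z_1\subseteq\langle m\rangle^{d_1}$.

Every $v$ has the same number of active states, because the degrees and the sizes $|L_v|$ do not depend on $v$. In a uniform active state, $v$ is therefore uniform. Given $v$, all the tags and positions are independent and uniform.

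### 4.3 Case of value 1

**Lemma 1** *If the value is 1, there are pairwise disjoint subcubes $Q_z\ni z$, for $z\in Z_1$, of width at most $4N$.*

*Proof* Let $\ell$ satisfy every edge. The subcube $Q_z$ fixes the following cells to their contents in $z$. In the active column, with vertex $v$, it fixes blocks $0$ and $\ell(v)$. In each idle column, with vertex $u$, it fixes the cells of the $2R$ marks of the $\ell(u)$-th item. The width is at most $2N+2Rs=4N$.

Let $z\ne z'$. If they have the same active column, both subcubes fix its block 0. The contents differ there because of the signatures.

Otherwise, consider the active column of $z'$, and let $v$ be its vertex. In $z$ this column is idle, with some vertex $u$ and $\ell(u)$-th item $(u,\ell(u),\tau)$. Both subcubes fix the cells where $z$ has the $R$ common marks and the private mark $\ell(v)$ of this item.

If the subcubes intersected, $z'$ would contain all these $R+1$ marks. By the rule on tags, they would come from a single candidate, and $u$ would be a neighbor of $v$. But then $\pi_{uv}(\ell(v))=\ell(u)$, so every type erases one of these marks. This is a contradiction. □

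### 4.4 Case of small value: one column

In Sects. 4.4 and 4.5, the value is at most $R^{-\gamma}=\eta^8$. An idle state and an active state *differ* at a cell if they write different sets of marks in it, or if it is the signature cell.

Fix a map that assigns to each idle state $X$ a set $S(X)$ of at most $GR$ cells. Let $\omega_i(X)$ be the least number of a common mark of the $i$-th item whose cell lies outside $S(X)$. Set $\omega_i(X)=0$ if there is none, and let

$$I(X)=\{i:\omega_i(X)=0\}.$$

The *planted experiment* draws a pair $(X,A)$ as follows.

1. Choose a uniform edge $uv$, and a uniform idle state $X$ with vertex $u$. Call its placements $\theta_1,\dots,\theta_R$.
2. Choose $\kappa\in[K]^R$ uniformly.
3. Give $A$ the vertex $v$. For each $i$, put the candidate $\theta_i^{\omega_i(X)}$ in slot $(u,i,\omega_i(X),\kappa_i)$.
4. Choose the other candidates and the signature cell uniformly and independently.

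The next lemma says that $A$ reveals little about $X$.

**Lemma 2** *Condition on the edge $uv$, and let $\mu_v$ be the uniform law on the active states with vertex $v$. Let $\mathcal E$ be an event determined by $X$. Suppose that, for every $J\subseteq[R]$, all types $(\omega_i)_{i\in J}$ and all candidates $(C_i)_{i\in J}$ of these types,*

$$\Pr\big(\mathcal E,\ \omega_i(X)=\omega_i\ \forall i\in J\ \big|\ \theta_i^{\omega_i}=C_i\ \forall i\in J\big)\le\rho. \tag{2}$$

*Then every function $\varphi$ with values in $[0,1]$ satisfies*

$$\big|\mathbb E[\mathbf 1_{\mathcal E}\,\varphi(A)]-\Pr(\mathcal E)\,\mathbb E_{\mu_v}\varphi\big|\le 2\rho/R^2 .$$

*Proof* For an active state $a$, let $C_{i,\omega,\kappa}$ be its candidate in slot $(u,i,\omega,\kappa)$. Define $F(a)=\Pr(\mathcal E,\,A=a)/\mu_v(a)$. Summing over the planted slots gives $F=K^{-R}\sum_{\kappa\in[K]^R}F_\kappa$, where

$$F_\kappa=\sum_{\omega\in\{0,\dots,R\}^R}\Pr\big(\mathcal E,\ \omega_i(X)=\omega_i\ \forall i\ \big|\ \theta_i^{\omega_i}=C_{i,\omega_i,\kappa_i}\ \forall i\big).$$

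We bound the variance of $F$ under $\mu_v$. The groups $Y_{i,\kappa}=(C_{i,\omega,\kappa})_{0\le\omega\le R}$ are independent, and their laws do not depend on $\kappa$. Each $F_\kappa$ is the same function of $(Y_{i,\kappa_i})_{i\in[R]}$.

Suppose that $\kappa$ and $\kappa'$ agree exactly on $J$. Then $\mathbb E[F_\kappa F_{\kappa'}]=\mathbb E[H_J^2]$, where $H_J$ is the conditional expectation of $F_\kappa$ given $(Y_{i,\kappa_i})_{i\in J}$.

To compute $H_J$, average over the candidates outside $J$ and then sum over their types. This leaves a sum of $(R+1)^{|J|}$ probabilities of the form (2). Hence $0\le H_J\le\rho(R+1)^{|J|}$. Moreover $\mathbb EH_J=H_\emptyset=\Pr(\mathcal E)\le\rho$, so

$$\mathbb E[H_J^2]\le\rho^2(R+1)^{|J|}.$$

Two uniform vectors $\kappa,\kappa'$ agree exactly on $J$ with probability at most $K^{-|J|}$. The term $J=\emptyset$ contributes at most $\Pr(\mathcal E)^2=(\mathbb EF)^2$ to $\mathbb E[F^2]$. Therefore

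$$\operatorname{Var}F\le\rho^2\Big[\Big(1+\frac{R+1}{K}\Big)^{R}-1\Big]\le\frac{4\rho^2R^2}{K}=\frac{4\rho^2}{R^4}.$$

The quantity in the statement is at most $\mathbb E_{\mu_v}|F-\mathbb EF|\le\sqrt{\operatorname{Var}F}$. □

**Lemma 3** *For every map $S$ as above, there is a rule for drawing an idle state $X$ given an active state $A$, such that the following hold when $A$ is uniform.*

1. *The law of $X$ is within total variation distance $O(\eta)$ of the uniform law.*
2. *Let $T$ be any random set of at most $GN$ cells that is conditionally independent of $X$ given $A$. The probability that $X$ and $A$ differ at a cell of $S(X)\cap T$ is $O(\eta)$.*

*Proof* The rule is the conditional law of $X$ given $A$ in the planted experiment. It is chosen arbitrarily for states $A$ of probability zero.

Apply Lemma 2 to the sure event, with $\rho=1$. Since $v$ is uniform, the planted state $A$ is within distance $2/R^2$ of uniform. Replacing it by a uniform state changes the law of $(X,A,T)$ by at most this amount. In the planted experiment $X$ is uniform, which proves part 1. It remains to prove part 2 in the planted experiment.

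*Step 1: accidental collisions.* Each of the following events has probability $O(1/R)$.

- The signature cell, or a mark of a candidate that was not planted, lies in $S(X)$. There are $O(R^4K)$ such positions. Given $X$, each lies in $S(X)$ with probability at most $R^2/N$.
- A planted candidate shares its tag with another candidate having the same $(u,i)$. The probability is at most $R(R+1)K/N$.
- Two common marks of $X$ lie in the same cell. The probability is at most $R^4/N$.

Suppose that none of them occurs. Then $|I(X)|\le|S(X)|/R\le G$. In the cells of $S(X)$, the state $A$ writes exactly the marks of $X$ that were not erased. The erased common marks lie outside $S(X)$, by the choice of $\omega_i(X)$. So a difference in $S(X)\cap T$ must come from an erased private mark.

Let $\theta_{ij}$ be the position of private mark $j$ of the $i$-th item. It suffices to bound the probability of the following event $\mathcal B$:

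> $|I(X)|\le G$, and for some $j\in L_v$ the label $i=\pi_{uv}(j)$ lies in $I(X)$ and cell $\theta_{ij}$ of block $j$ lies in $T$.

*Step 2: making $T$ independent of $X$.* Let $\varphi_{j,p}(A)$ be the probability, given $A$, that $T$ contains cell $p$ of block $j$. Put $q_v(j,p)=\mathbb E_{\mu_v}\varphi_{j,p}$. Then

$$\sum_{j\in L_v}\sum_{p\in[N]}q_v(j,p)\le GN. \tag{3}$$

Fix the edge $uv$, a label $j\in L_v$ and a position $p$, and let $i=\pi_{uv}(j)$. Consider the event

$$\mathcal E_{j,p}=\{|I(X)|\le G,\ i\in I(X),\ \theta_{ij}=p\}.$$

It satisfies (2) with $\rho=1/N$. Indeed, if $i\in J$ and $\omega_i\neq0$, the probability in (2) is zero. In all other cases, the conditioning does not involve $\theta_{ij}$, which stays uniform.

We apply Lemma 2 to $\mathcal E_{j,p}$ and $\varphi_{j,p}$, sum over $j$ and $p$, and average over the edge. With $\Delta$ the degree on $U$, this gives

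$$\Pr(\mathcal B)\le\frac2R+\mathbb E\Big[\mathbf 1_{|I(X)|\le G}\sum_{i\in I(X)}W_i\Big],\qquad W_i=\frac1\Delta\sum_{v\sim u}\ \sum_{j\in L_v:\ \pi_{uv}(j)=i}q_v(j,\theta_{ij}). \tag{4}$$

*Step 3: extracting a labeling.* Let $a_{u,i}=\mathbb E[W_i\mid u]$. By (3), $\sum_ia_{u,i}\le G$.

The sets $L_v$ with $v\sim u$ are disjoint. Given $u$, the variable $W_i$ is thus a sum of independent terms in $[0,1/\Delta]$, and its variance is at most $a_{u,i}/\Delta$. Hence

$$\mathbb E\Big[\sum_iW_i^2\ \Big|\ u\Big]\le G\Big(\max_ia_{u,i}+\frac1\Delta\Big). \tag{5}$$

Give each $u$ a label that maximizes $a_{u,i}$. Give each $v$ a random label, equal to $j$ with probability at least $\sum_pq_v(j,p)/(GN)$. This is possible by (3). The expected fraction of satisfied edges is at least $\mathbb E_u\max_ia_{u,i}/G$, so

$$\mathbb E_u\max_ia_{u,i}\le G\eta^8 .$$

Also $1/\Delta\le\eta^8$, because every $u$ can satisfy one of its edges whatever the labels on $V$ are.

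By the Cauchy–Schwarz inequality and (5), the expectation in (4) is at most

$$\Big(G\,\mathbb E\sum_iW_i^2\Big)^{1/2}\le(2G^3\eta^8)^{1/2}=\sqrt2\,\eta .$$

Since $1/R\le\eta$, part 2 follows. □

### 4.5 Case of small value: exchanging two columns

**Lemma 4** *Every reader of $Z_1$ satisfies* $\ \text{accuracy}\le\frac12+O(\eta)+3\,\text{cost}/(GN)$.

*Proof* Choose a uniform column $\alpha$ in the first half, a uniform column $\beta$ in the second half, and uniform idle states for the other columns. We complete these choices in two ways:

- the configuration $x$ has an active state $A_\alpha$ in column $\alpha$ and an idle state $X_\beta$ in column $\beta$;
- the configuration $y$ has an idle state $X_\alpha$ in column $\alpha$ and an active state $A_\beta$ in column $\beta$.

Thus $\chi(x)=1$ and $\chi(y)=-1$, and the two words agree outside these two columns.

Let $S_x^\alpha$ be the part of $S_x$ in column $\alpha$, replaced by $\emptyset$ if it has more than $GN$ cells. Let $S_x^\beta$ be its part in column $\beta$, replaced by $\emptyset$ if it has more than $GR$ cells. Call $x$ *overloaded* if a replacement takes place. Define the same notions for $y$, with $\alpha$ and $\beta$ exchanged.

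We now draw the four states. The states $A_\alpha$ and $A_\beta$ are uniform and independent. For fixed $A_\alpha$, the map $X_\beta\mapsto S_x^\beta$ is a map to which Lemma 3 applies. We draw $X_\beta$ given $A_\beta$ by the resulting rule. Symmetrically, we draw $X_\alpha$ given $A_\alpha$ by the rule of the map $X_\alpha\mapsto S_y^\alpha$, for fixed $A_\beta$. These two draws are independent given $(A_\alpha,A_\beta)$.

Condition on $A_\alpha$ and on the initial choices. The set $T=S_y^\beta$ is a function of $(A_\beta,X_\alpha)$, so it is conditionally independent of $X_\beta$ given $A_\beta$. By Lemma 3, $x$ and $y$ differ on $S_x^\beta\cap S_y^\beta$ with probability $O(\eta)$. The same holds in column $\alpha$.

If neither difference occurs and neither word is overloaded, then $\psi_x=\psi_y$ by (1). One of the two guesses is then wrong. Therefore

$$\Pr(\psi_x=1)+\Pr(\psi_y=-1)\le1+O(\eta)+\Pr(x\text{ overloaded})+\Pr(y\text{ overloaded}). \tag{6}$$

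By part 1 of Lemma 3, we may evaluate the terms in $x$, up to $O(\eta)$, as if $X_\beta$ were uniform and independent of $A_\alpha$ and of the initial choices. In that case, $x$ is uniform among the positive configurations and $\beta$ is independent of $x$. Markov's inequality then gives

$$\Pr(x\text{ overloaded})\le\frac{\mathbb E|S_x|}{GN}+\frac2s\cdot\frac{\mathbb E|S_x|}{GR}=\frac{3\,\mathbb E|S_x|}{GN}.$$

The same applies to $y$ and the negative configurations. Half of the configurations have each sign, so dividing (6) by 2 proves the lemma. □

### 4.6 Filling the rest of the cube

The subcubes of Lemma 1 do not cover $\langle m\rangle^{d_1}$. A product construction makes the cost of covering the remainder negligible.

*Proof of Proposition 2* We may assume that $d=d_1^2$, since appending constant coordinates to all words preserves both properties. Let $Z=Z_1^{d_1}$. The sign of a word is the product of the signs of its $d_1$ components.

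Suppose that the value is 1, and take any word of $\langle m\rangle^d$. If each of its components lies in some $Q_z$, assign it to the product of these subcubes. This product contains exactly one word of $Z$.

Otherwise, let $r$ be the first component that lies in no $Q_z$. Assign the word to the subcube that uses the sets $Q_z$ for the components before $r$, fixes component $r$ entirely and leaves the later components free. This subcube contains no word of $Z$. We obtain a partition into pure subcubes of width at most $4Nd_1+d_1\le w$.

Suppose now that the value is at most $R^{-\gamma}$, and take a reader of $Z$. Fix an index $r$ and all components except the $r$-th. Restrict the sets $S_z$ to component $r$, and multiply the guesses by the signs of the fixed components. This gives a reader of $Z_1$.

Apply Lemma 4, then average over the fixed components and over $r$. The accuracy on $Z$ is at most $\frac12+O(\eta)+3\,\text{cost}/(d_1GN)$, and $3/(d_1GN)=15\eta^2/w$. □

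## 5 From subcubes to convex pieces

### 5.1 A grid on which convex sets are unions of few boxes

On an evenly spaced grid, an oblique hyperplane can test many coordinates at once. The following spacing prevents this.

**Lemma 5** *Fix $d$. For every $q\ge2$, one can compute in time polynomial in $q$ strictly increasing maps $\xi_1,\dots,\xi_d$ from $\langle q\rangle$ to nonnegative integers of size $q^{O_d(1)}$, with the following property. Write $\xi(j)=(\xi_1(j_1),\dots,\xi_d(j_d))$. For every convex set $C\subseteq\mathbb R^d$, the set $\{j\in\langle q\rangle^d:\xi(j)\in C\}$ is a disjoint union of $O_d(q^{1/4})$ boxes.*

*Proof* Let $L=4d(d^2+1)$, $B=\lceil q^{1/L}\rceil$ and $Q=2dLB$. We work on $\langle B^L\rangle^d$ and restrict to $\langle q\rangle^d$ at the end. Write $j_i=\sum_{e=0}^{L-1}j_{ie}B^e$ in base $B$, and set

$$\xi_i(j_i)=\sum_{e=0}^{L-1}j_{ie}\,Q^{2eL^i}.$$

These maps are strictly increasing because $Q>B$.

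Let $a\in\mathbb R^d$ have no zero entry. Give the digit $(i,e)$ the *weight* $\log_Q|a_i|+2eL^i$. Call a digit *exceptional* if the weight of another digit is at distance less than 1 from its own.

Two digits of the same axis have weights at least 2 apart. For $i<i'$, the numbers $2(eL^i-e'L^{i'})$ are distinct even integers for distinct pairs $(e,e')$. So at most one pair of digits from these two axes has weights at distance less than 1. There are thus at most $d^2$ exceptional digits.

The *class* of $a$ consists of the signs of its entries, the set of exceptional digits, and the order of the digits by nonincreasing weight, with ties broken in a fixed way. There are $O_d(1)$ classes.

Suppose that $j$ and $j'$ first differ, in this order, at a digit that is not exceptional and has weight $\lambda$. This digit contributes at least $Q^\lambda$ in absolute value to $a\cdot(\xi(j)-\xi(j'))$. The later digits together contribute at most $dLB\,Q^{\lambda-1}=Q^\lambda/2$. Hence:

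$$\text{the sign of } a\cdot(\xi(j)-\xi(j')) \text{ depends only on the class and on the two values of that digit.} \tag{7}$$

We may replace $C$ by the convex hull of the grid points that it contains. Every other grid point is then strictly separated from $C$ by a hyperplane whose normal has no zero entry. For a class $\sigma$, let $C_\sigma$ be the set of $j$ such that $\xi(j)$ satisfies every inequality $a\cdot p\le a_0$ that is valid on $C$ and has $a$ in class $\sigma$. The set in the statement is $\bigcap_\sigma C_\sigma$.

Fix $\sigma$. A *prefix* gives the values of an initial segment of the digits, in the order of $\sigma$. It defines a box, because the digits of each axis appear from the most significant to the least. Call a prefix *mixed* if its box meets both $C_\sigma$ and the complement of $C_\sigma$.

Two distinct mixed prefixes of the same length cannot agree on all their exceptional digits. If they did, then by (7) one of the two boxes would have larger values of $a\cdot\xi$ than the other, for every $a$ of class $\sigma$. The lower box contains a point that violates one of the inequalities. Every point of the upper box would violate it too, so the upper prefix would not be mixed.

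There are therefore at most $B^{d^2}$ mixed prefixes of each length. Start from the empty prefix and repeatedly extend each mixed prefix by one digit. This partitions the grid into at most $dLB^{d^2+1}$ boxes, each inside or outside $C_\sigma$.

Finally, cut every axis at the ends of all these boxes, for all classes. This gives $O_d(B^{d(d^2+1)})=O_d(q^{1/4})$ boxes, each inside or outside $\bigcap_\sigma C_\sigma$. □

### 5.2 Proof of Theorem 1

Given a large $d$, take the largest $R$ with $d_1^2\le d$. Since $d_1^2=O(R^{52})$, we have $\eta=O(d^{-\gamma/416})$. Let $Z\subseteq\langle m\rangle^d$ be given by Proposition 2, and put $b=\lceil w/\eta\rceil$. Note that $b\le wR\le d$.

Choose a prime $M$ of polynomial size that exceeds $|Z|$, $m$ and a sufficiently large constant depending on $d$. Let $\Gamma\subseteq\langle M\rangle^d$ consist of the vectors of values at $1,\dots,d$ of the polynomials of degree less than $b$ over $\mathbb F_M$. Then $|\Gamma|=M^b$. By interpolation, any $b$ coordinates of a uniform element of $\Gamma$ are independent and uniform.

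Apply Lemma 5 with $q=mM\le M^2$. The data are the points

$$\xi(mt+z)\quad\text{with sign }\chi(z),\qquad t\in\Gamma,\ z\in Z .$$

Their number $n=|Z|M^b$ lies between $M^b$ and $M^{b+1}$.

Set $\xi_i(q)=\xi_i(q-1)+1$. To the index $j$ on axis $i$ we associate the interval $[\xi_i(j)-\frac12,\ \xi_i(j+1)-\frac12]$. Every box of indices thus gives a real box. The domain $\mathbb D$ is the one given by $\langle q\rangle^d$.

*Value 1.* Pull back the partition of Proposition 2 by the map $j\mapsto j\bmod m$. Each subcube becomes a union of pure boxes, each of which fixes at most $w$ indices and leaves the others free. This partitions $\mathbb D$ into at most $2^dq^w$ pure boxes. Every data point is at distance at least $1/2$ from the boundary of its box.

For such a box $P$, let $\chi_P$ be the sign of its data points, or 0 if it has none. Define on $P$

$$g_0(p)=\chi_P,\qquad g_1(p)=\chi_P\min\{1,\ 4\operatorname{dist}_\infty(p,\partial P)\}. \tag{8}$$

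Both functions equal $\chi$ on the data. The function $g_1$ vanishes on the boundary of every box, so it is continuous. On each box it is a multiple of a minimum of $2d+1$ affine functions. The number of pieces is at most

$$(2d+1)2^dM^{2w}\le M^{3w}\le n^{3\eta}.$$

*Value at most $R^{-\gamma}$.* Let $g$ have at most $M^{b-1}$ pieces. Split each piece into the two convex sets where $g\ge0$ and where $g<0$, and give them the guesses $+1$ and $-1$. By Lemma 5, this yields a partition of $\langle q\rangle^d$ into $O_d(M^{b-1/2})$ boxes, each with a guess.

For each $t\in\Gamma$, we define a reader of $Z$. Let $P$ be the box that contains $mt+z$, and let $\psi_z$ be its guess. Let $S_z$ be the set of axes $i$ such that the $i$-th side of $P$ does not contain the whole range $mt_i+\langle m\rangle$.

To check (1), suppose that $z$ and $z'$ agree on $S_z\cap S_{z'}$. Let $z''$ equal $z$ on $S_z$ and $z'$ elsewhere. Then $mt+z''$ lies in both boxes. The boxes therefore coincide, and so do the guesses.

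For a given box and axis $i$, at most two values of $t_i$ make the side meet the range $mt_i+\langle m\rangle$ without containing it. Take $t$ and $z$ uniform. A union bound over the boxes and over the sets of $b$ axes gives

$$\Pr(|S_z|\ge b)\le O_d(M^{b-1/2})\binom db\Big(\frac2M\Big)^b\le\frac1d ,$$

since $M$ is large. The average cost of these readers is thus at most $(b-1)+1=b\le2w/\eta$.

By Proposition 2, their average accuracy is at most $1/2+O(\eta)$. Every data point with $\chi(p)g(p)>0$ is guessed correctly, so such points form a fraction at most $1/2+O(\eta)$ of the data.

Finally, $M^{b-1}\ge n^{(b-1)/(b+1)}\ge n^{1-2\eta}$. By Proposition 1, the theorem holds for any positive $c<\gamma/416$ and all large $d$. □

### 5.3 From data to corridors

*Proof of Theorem 2* Start from the instance of Sect. 5.2, and let $\nu$ be its number of points. Set $\delta=1/2$ and

$$f(x)=\sum_{p}\chi(p)\max\{0,\ 1-4\|x-p\|_\infty\},$$

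where $p$ runs over the data. The supports of the terms are disjoint cubes of radius $1/4$. Each cube splits into $2d$ pyramids on which $f$ is affine.

To describe the rest of $\mathbb D$, cut it along the first axis into the slabs spanned by these cubes and the gaps between them. Continue inside each slab with the next axis, and so on. Each axis creates at most $2\nu$ gaps, which are boxes on which $f=0$. Thus $f$ is described by $n$ polytopes, with $\nu\le n\le4d\nu$.

In case (Y), the functions (8) take values in $[-1,1]$ and equal $\chi(p)$ on the cube around $p$. On that cube, $\chi(p)f\in[0,1]$, and outside the cubes $f=0$. Hence $g_0/2$ and $g_1/2$ approximate $f$ within tolerance $1/2$. They have at most $\nu^\varepsilon\le n^\varepsilon$ pieces.

In case (N), any $g$ with $|g-f|<1$ has the right sign at every data point. So it has more than $\nu^{1-\varepsilon}$ pieces, and $\nu^{1-\varepsilon}\ge n^{1-2\varepsilon}$ because $M$ is large. Decreasing $c$ and increasing $d_0$ absorbs the factor 2, and preserves Theorem 1. □

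*Proof of Corollary 1* Rescale $\mathbb D$ to $[0,1]^d$. By Lemma 5, the function $f$ above is then $\Lambda$-Lipschitz for the maximum norm, with $\Lambda$ polynomial in $n$.

Its Bernstein polynomial of degree $r$ in each variable is within $\Lambda d/(2\sqrt r)$ of $f$. A polynomially large $r$ makes this error at most $1/20$, and the coefficients can be computed in polynomial time.

Take $\delta=11/20$ and $k=\lfloor n^\varepsilon\rfloor$. In case (Y), $k$ pieces suffice. In case (N), an approximation of the polynomial within $3\delta/2$ is within $7/8$ of $f$. It therefore has more than $n^{1-\varepsilon}\ge k^{1/(2\varepsilon)}$ pieces. □

**Remark 2** The gap of Theorem 2 holds for all six error types of [8]. Since $|f|\le1$, a relative tolerance of 6% on $f+10$ allows an absolute error between 0.54 and 0.66, so both cases of the proof still apply. The corridors for overestimation and underestimation are the symmetric ones, after shifting or scaling the function.

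## 6 Guarantees that remain possible

The two algorithms below combine standard tools. They use the greedy algorithm for set cover, whose ratio is logarithmic in the number of elements [7].

### 6.1 Dependence on the dimension

**Proposition 3** *Fix $d$. Suppose that $n$ distinct rational points of $\mathbb D$ are given, each with a nonempty closed rational interval of allowed values. Let $k$ be the least number of pieces of a PWL function that respects these intervals. In polynomial time, one can find such a function with $\min\{n,\ O_d((k^2\log n)^d)\}$ pieces. The approximation ratio is $O_d(n^{1-1/(2d)}\sqrt{\log n})$.*

*Proof* Call a set of at most $d+2$ points *incompatible* if no affine function respects their intervals. Take an optimal solution. For each pair of its pieces, some hyperplane strictly separates their data points and passes through no data point. These fewer than $k^2$ hyperplanes split every incompatible set.

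Hyperplanes divide the data in $O_d(n^d)$ ways, which can be listed. The greedy algorithm therefore finds $O_d(k^2\log n)$ hyperplanes that split every incompatible set. By Helly's theorem in the space of affine functions, one affine function fits all the data in each cell of their arrangement. There are $O_d((k^2\log n)^d)$ cells.

The Voronoi cells of the points give a solution with $n$ pieces. The ratio follows from $\min\{a,a'\}\le a^{1-1/(2d)}a'^{\,1/(2d)}$. □

If $\varepsilon<1/(2d+1)$, this algorithm distinguishes the two cases of Theorem 1. Unless P = NP, the best ratio for this problem in large fixed dimension $d$ is therefore $n^{1-1/d^{\Theta(1)}}$.

### 6.2 Overlapping simplices

A MILP can express that a point lies in one of several polytopes even if these polytopes overlap. This relaxation changes the picture.

**Proposition 4** *Fix $d$. Let $f$ be $\Lambda$-Lipschitz on $[0,1]^d$ for the maximum norm, with rational values computable in polynomial time at rational points. Let $\delta,\zeta>0$ and $\lambda=\log(2+\Lambda/\zeta)$. Let $k$ be the least number of pieces of an approximation within $\delta$. Let $k_\triangle$ be the least size of a face-to-face triangulation on each simplex of which an affine function approximates $f$ within $\delta$. In time polynomial in the input size and in $\Lambda/\zeta$, one can compute:*

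1. *a cover of the cube by $O_d(k_\triangle\lambda)$ simplices, each with an affine function within $\delta+\zeta$ of $f$;*
2. *a PWL approximation within $\delta+\zeta$ that has $O_d(k^{2d^2}\lambda^d)$ pieces.*

*Proof* We assume $\delta\le\Lambda$, since otherwise a constant function suffices. Let $r\ge2$ be an integer.

Round the vertices of an optimal triangulation to the grid of step $1/r$, and extend the rounding affinely on each simplex. The resulting map $\Phi$ is continuous and moves points by at most $1/r$. It sends each face of the cube into itself, so it is onto by the Poincaré–Miranda theorem. The nondegenerate image simplices thus cover the cube. On each of them, the original affine function composed with the local inverse of $\Phi$ is within $\delta+\Lambda/r$ of $f$.

For every simplex with vertices on the grid, sample the points whose barycentric coordinates are multiples of $1/r$. Accept the simplex if some affine function is within $\delta+\Lambda/r$ of $f$ at these points. This test is a linear program, and it accepts all the simplices above. The values of such a function at the vertices differ by $O(\Lambda)$. Its error on the whole simplex is therefore $\delta+O_d(\Lambda/r)$, which is at most $\delta+\zeta$ for some $r=O_d(1+\Lambda/\zeta)$.

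The facet hyperplanes of the accepted simplices cut the cube into $r^{O_d(1)}$ cells. Covering these cells greedily proves part 1.

For part 2, keep the arrangement of the facet hyperplanes of the chosen simplices. It has $O_d((k_\triangle\lambda)^d)$ cells, each inside a chosen simplex. To bound $k_\triangle$, separate each pair of full-dimensional pieces of an optimal solution by a hyperplane. Every cell of this arrangement lies in the closure of one piece, and its barycentric subdivision shows that $k_\triangle=O_d(k^{2d})$. □

## 7 Conclusion and future work

For a large fixed number of variables, minimizing the number of linear pieces is NP-hard to approximate within $n^{1-2\varepsilon}$, with $\varepsilon=d^{-c}$. Dropping continuity, which makes the greedy algorithm of [8] optimal in one variable, does not remove the obstruction. Allowing simplices to overlap does: with a small slack in the tolerance, one then comes within a logarithmic factor of the best triangulation. This suggests designing multivariate linearization methods for MINLP around covers.

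Our constants are far from practical. The exponent $c$ is very small, the threshold $d_0$ is very large, and the hard functions are built for the purpose. The theorems rule out a guarantee valid in all fixed dimensions. They say nothing about the usual benchmark functions of a few variables.

Two questions remain. The first is the exact dependence of $\varepsilon$ on $d$ in Theorem 1, which lies between $1/(2d+1)$ and $d^{-c}$. The second is whether the gap survives when the tolerance may be exceeded by a large factor. Our instances cannot show this, since the zero function approximates them within $2\delta$.
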